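# Anisotropy and Scale Identification in Single-Index Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax regret of two-arm contextual bandits with unit-norm indices, a shared unknown increasing link, and Gaussian contexts with a general covariance. Arya and Ong obtained $O(d\log n)$ regret in this model for isotropic contexts. We show that no policy extends this rate uniformly to anisotropic contexts, even when the arms are well separated. For covariance eigenvalues $\lambda_1\ge\dots\ge\lambda_d$, the optimal coefficient of $\log n$ has order $d+\min\{(\lambda_1/\lambda_d)^{1/3},\lambda_2/\lambda_d\}$. Over all covariances in a fixed dimension $d\ge3$, the minimax regret for links of smoothness $s\geq1$ has order $n^{\min\{1/4,\,1/(2s+1)\}}$, whereas it stays logarithmic if the link is known. The obstruction is that a change in the scale of one arm can be hidden in the shared link. Our upper and lower bounds match up to constants throughout the transition from logarithmic to polynomial regret.

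## 1 Introduction

Contextual bandits with well-separated arms can often be learned at a very small cost. Linear and generalized linear models admit logarithmic regret [4, 7], while arm-specific nonparametric links lead to polynomial regret [10]. The shared-link model of Arya and Ong [2],
$$\mathbb E(Y_{t,a}\mid X_t)=g(\beta_a^\top X_t),\qquad \|\beta_a\|_2=1,$$
appears to offer a flexible link at the parametric price. Since $g$ is increasing, the optimal boundary is a hyperplane that does not depend on $g$. For $X_t\sim N(0,I_d)$, and under a stability condition, their Natural Boundary Learning attains $O(d\log n)$ regret. They note that whitening can destroy the unit-norm parameterization, and leave other context distributions open.

In this paper, we keep their reward model, take $X_t\sim N(0,\Sigma)$ with $\Sigma$ known, and ask: *is the unknown link still free?* It is not. After whitening, the boundary depends on two directions and on the ratio of two scales. The directions are easy to learn. The ratio is learned from the link by comparing the arms at equal reward levels. When the directions are nearly parallel, a good policy gives high-reward contexts to one arm and low-reward contexts to the other, so it rarely makes this comparison.

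We make three contributions. First, we construct links that absorb a change of scale, and show that the information any policy collects about that scale is limited by its own regret. Second, we give a policy that matches the resulting lower bound and needs no stability condition. Third, we derive the minimax regret. Over covariances with condition number at most $\kappa$, in dimension $d\ge3$, it has order
$$d\log\Big(1+\frac nd\Big)+K\log\Big(1+\frac n{K^p}\Big),\qquad K=\min\{\kappa^{1/3},n^{1/p}\},\quad p=\max\{4,2s+1\}.$$
For links with two bounded derivatives, the second term moves from $\kappa^{1/3}\log n$ to $n^{1/5}$ as $\kappa$ grows. For each individual $\Sigma$, we also find the coefficient of $\log n$ up to constants.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\mathbf e_j$ for the coordinate vectors, and set $\operatorname{sgn}(0)=1$. The sine of the angle between $x$ and $y$ is $S(x,y)=\|x\wedge y\|/(\|x\|\|y\|)$. The standard normal density and distribution function are $\phi_0$ and $\Phi$. Constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on the parameters $s,L$ below.

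## 2 Setup and Related Work

In round $t=1,\dots,n$, the learner sees $X_t\in\mathbb R^d$, where $d\ge2$, chooses $A_t\in\{-1,+1\}$, and receives $Y_t=Y_{t,A_t}\in[0,1]$. The triples $(X_t,Y_{t,+},Y_{t,-})$ are i.i.d., with $\mathbb E(Y_{t,a}\mid X_t)=g(\beta_a^\top X_t)$ and $\|\beta_a\|=1$. The regret is
$$R_n=\sum_{t=1}^n\Big\{\max_a g(\beta_a^\top X_t)-g(\beta_{A_t}^\top X_t)\Big\}.$$
Fix $s\ge1$ and $L\ge2$, and put $\ell=\lceil s\rceil-1$ and $p=\max\{4,2s+1\}$.

**Assumption 1 (Gaussian contexts).** $X_t\sim N(0,\Sigma)$, where $\Sigma$ is known and has eigenvalues $1=\lambda_1\ge\dots\ge\lambda_d>0$. Its condition number is $\kappa=1/\lambda_d$.

**Assumption 2 (Smooth increasing link).** The link $g:\mathbb R\to[0,1]$ is strictly increasing and continuously differentiable, with $g'\le L$ on $\mathbb R$ and $g'\ge1/L$ on $[-1,1]$. Moreover, $|g^{(\ell)}(x)-g^{(\ell)}(y)|\le L|x-y|^{s-\ell}$ for all $x,y$.

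**Assumption 3 (Separated arms).** Each of $\beta_+^\top X_t$, $\beta_-^\top X_t$ and $(\beta_+-\beta_-)^\top X_t$ has standard deviation at least $1/L$.

Assumption 3 keeps the signal and the gap between the arms of constant size. Our lower bounds therefore do not come from hiding either in a direction of low variance. Let $\mathcal R_n(\Sigma)$ be the infimum over policies of the largest value of $\mathbb ER_n$ under these assumptions.

**Related work.** The closest results are those of Arya and Ong [2], for $\Sigma=I_d$, and of Ma and Cai [10], for arm-specific links and bounded designs. At margin exponent one, the rate of Ma and Cai is $n^{1/(2s+1)}+d$ up to logarithms. Their lower bound is over a class with a separate link for each arm, so it does not apply here. Kernel methods for arm-specific links are studied in [1], and models with one index common to all arms in [5, 9]. For a known link, logarithmic regret is established in [4, 7].

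Several of our tools are classical. Weighted Stein identities underlie weighted average derivative estimation [11]. Aligning two curves of a common unknown shape is the problem of Härdle and Marron [8], and comparing one-sided slopes is the idea behind regression kink designs [3]. Goldenshluger and Zeevi [7] used the van Trees inequality [6] to prove logarithmic regret lower bounds. Our initialization is the Stein contrast of [2]. The new elements are the scale obstruction and the rates it produces.

## 3 Identification of the Directions and the Scale Ratio

Let $Z_t=\Sigma^{-1/2}X_t\sim N(0,I_d)$, and write $b_a=\Sigma^{1/2}\beta_a=\rho_au_a$ with $\|u_a\|=1$. The mean reward is then $m_a(z)=g(b_a^\top z)$. We have $\rho_a\in[1/L,1]$, so the *scale ratio* $r=\rho_+/\rho_-$ lies in $[1/L,L]$. The optimal arm is $\operatorname{sgn}(v^{\star\top}Z_t)$, where
$$v^\star=\frac{ru_+-u_-}{\|ru_+-u_-\|},\qquad \|ru_+-u_-\|\ge1/L.$$
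The unit-norm condition becomes
$$\rho_a^{-2}=u_a^\top\Sigma^{-1}u_a. \tag{1}$$
For $\Sigma=I_d$, this reveals that $r=1$. For ill-conditioned $\Sigma$, it is sensitive to small errors in $u_a$.

The directions can be recovered under any linear decision rule.

**Proposition 4 (Stein identity under greedy sampling).** Fix a unit vector $v$, let $A=\operatorname{sgn}(v^\top Z)$, and define
$$T_a=a\,\mathbf 1\{A=a\}\,Y\{(v^\top Z)Z-v\}.$$
Then $\mathbb ET_a=\mu_au_a$ for some $\mu_a\in[c,L]$, and $\mathbb ET_aT_a^\top\preceq8I_d$.

It remains to learn $r$. Its role is governed by $\delta=S(u_+,u_-)$. A small error in $r$ rotates the boundary by about $\delta$ times that error. On the other hand, the index values seen by both arms under the optimal policy lie mostly in a window of width about $\delta$ around zero. A small $\delta$ thus makes $r$ both less important and harder to estimate.

## 4 Scale-Matched Boundary Learning

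The policy works in epochs. It enters each epoch with unit vectors $\hat u_\pm$, a ratio $\hat r\in[1/L,L]$, and a unit vector $v$ parallel to $\hat r\hat u_+-\hat u_-$. It then plays $A_t=\operatorname{sgn}(v^\top Z_t)$ for two blocks of $N$ rounds. Let $\bar T_a^{(1)},\bar T_a^{(2)}$ be the block averages of $T_a$, and put
$$\hat\delta=S(\hat u_+,\hat u_-),\qquad e=\sum_a\|\hat u_a-u_a\|,\qquad B=\min\Big\{N^{1/p},\Big(\kappa+\frac{\kappa^2d}N\Big)^{1/3}\Big\}.$$

**Local averages.** Let $U_{a,t}=\hat u_a^\top Z_t$. The propensity $\pi_a(x)=\mathbb P(A_t=a\mid U_{a,t}=x)$ is known to the learner. For a block of $M$ rounds and a weight function $\omega$, define
$$\hat F_a[\omega]=\frac1M\sum_t\frac{\mathbf 1\{A_t=a\}\,Y_t\,\omega(U_{a,t})}{\pi_a(U_{a,t})\,\phi_0(U_{a,t})},$$
with terms outside the support of $\omega$ set to zero. This estimates $\int g(\rho_ax)\omega(x)\,dx$.

Let $k(x)=x(1-x^2)_+^2$ and $k_h(x)=k(x/h)/h$. The *matching estimator with bandwidth $h$* is
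$$\tilde r\in\operatorname*{arg\,min}_{q\in[1/L,L]}\big|\hat F_-[k_{qh}]-\hat F_+[k_h]\big|. \tag{2}$$
Let $\varsigma_a=\operatorname{sgn}(a\,v^\top\hat u_a)$. Let $P$ be a polynomial on $(0,1]$, extended by zero, with $\int_0^1x^iP(x)\,dx=\mathbf 1\{i=1\}$ for $0\le i\le\ell$.

**Estimating the ratio.** The policy uses the first applicable rule.

* **(a) Overlap.** If $\hat\delta\ge1/B$, apply (2) to the first block with $h=\hat\delta/(2L^3)$.
* **(b) Normalization.** If $B<N^{1/p}$, use (1). With $Q_a(H)=\bar T_a^{(1)\top}H\bar T_a^{(2)}$, set
$$\tilde r=\left\{\frac{Q_+(I_d)\,Q_-(\Sigma^{-1})}{Q_+(\Sigma^{-1})\,Q_-(I_d)}\right\}^{1/2}.$$
* **(c) Exploration.** If $s\le3/2$, play $\lceil B\rceil$ extra rounds uniformly at random, so that $\pi_a=1/2$. Apply (2) to these rounds with $h=1/L$.
* **(d) Slopes.** Otherwise, take $h=N^{-1/p}$ and $\omega_a(x)=\varsigma_ah^{-2}P(\varsigma_ax/h)$. Set $\tilde r=\hat F_+[\omega_+]/\hat F_-[\omega_-]$, using the first block.

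In (b) and (d), the estimate is clipped to $[1/L,L]$, and is set to $1$ if undefined.

**Algorithm 1 (Scale-Matched Boundary Learning).**

1. Play uniformly for $n_0=\lceil C_0(d+\log n)\rceil$ rounds, with $C_0=C_0(s,L)$ large. Set $\bar W=n_0^{-1}\sum_{t\le n_0}A_tY_tZ_t$, $\hat u_\pm=\pm\mathbf e_1$ and $\hat r=1$.
2. For $j=1,2,\dots$, with $N=N_j=2^jd$:
   * Choose a unit vector $v$ parallel to $\hat r\hat u_+-\hat u_-$ with $v^\top\bar W\ge0$.
   * Play the two greedy blocks, and compute $\tilde r$ by (a)–(d).
   * Replace $\hat u_a$ by $\bar T_a^{(1)}/\|\bar T_a^{(1)}\|$, or by $\mathbf e_1$ if this is undefined.
   * Replace $\hat r$ by a point nearest to $\tilde r$ in $\{q\in[1/L,L]:\|q\hat u_+-\hat u_-\|\ge1/(2L)\}$. This set contains $L$.

**Proposition 5 (Error of the scale ratio).** Conditionally on the history before an epoch,
$$\hat\delta^2\,\mathbb E(\tilde r-r)^2\lesssim B/N+e^2.$$
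If $B<N^{1/p}$, then $B$ may be replaced in this bound by $\min\{B,\hat\delta^2B^3\}$.

The exponents have a simple explanation. Over an epoch, relying on the overlap costs about $1/\delta$, and relying on (1) costs about $\delta^2\kappa$. These cross at the value $\kappa^{1/3}$. Optimally tuned exploration costs about $\delta\sqrt N$, which crosses $1/\delta$ at $N^{1/4}$. Comparing slopes costs about $\delta^2N^{3/(2s+1)}$, which crosses it at $N^{1/(2s+1)}$. We next show that no policy improves on these four options.

## 5 Geometry of Scale Confounding

Let $d\ge3$, and work in an eigenbasis of $\Sigma$. Put $\sigma=\sqrt{\lambda_d}$ and fix $h\in[\sigma,\sqrt{\lambda_2}]$. For $|\theta|\le\varepsilon:=h^{s-1}/10$, define
$$b_+=\frac{\mathbf e_1}{2(1+\theta)}+\sigma w_+(\theta)\mathbf e_d,\qquad b_-=\frac{\mathbf e_1+h\mathbf e_2}4+\sigma w_-\mathbf e_d, \tag{3}$$
where
$$w_+(\theta)=\Big\{1-\frac1{4(1+\theta)^2}\Big\}^{1/2},\qquad w_-=\Big\{\frac{15}{16}-\frac{h^2}{16\lambda_2}\Big\}^{1/2}.$$
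These choices make $\beta_a=\Sigma^{-1/2}b_a$ a unit vector.

Fix a smooth nondecreasing $\chi$ with $\chi=0$ on $(-\infty,0]$, $\chi=1$ on $[1,\infty)$, and $\chi'\le2$. The rewards are Bernoulli, with the shared link
$$g_\theta=g_0\circ\psi_\theta,\qquad g_0(x)=\frac12+\frac{\arctan x}{2\pi},\qquad\psi_\theta(x)=x\{1+\theta\chi(x/h)\}. \tag{4}$$

Away from the boundary, arm $+$ is optimal when both indices are positive, and arm $-$ is optimal when both are negative. On the positive side, the link undoes the rescaling of arm $+$. On the negative side, it leaves arm $-$ unchanged. In the elicitation language of [2], the Bregman weight is rescaled on the range of means used by one arm and left alone on the range used by the other.

**Lemma 6 (Admissibility).** There is $L_0=L_0(s)$ such that, for $L\ge L_0$, every instance (3)–(4) satisfies Assumptions 2 and 3.

**Lemma 7 (Information is limited by regret).** For every policy, every $t$ and every $|\theta|\le\varepsilon$,
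$$\sum_{i\le t}\mathbb E_\theta\{\partial_\theta m_{A_i}(Z_i)\}^2\lesssim t(h^3+\sigma^2)+\mathbb E_\theta R_t.$$

The three terms come from the overlap, the normalization and exploration, respectively. Smoothness enters through the size of $\varepsilon$. Since the boundary moves at speed at least of order $h$ as $\theta$ varies, we obtain an inequality with the regret on both sides.

**Proposition 8 (Bayes regret).** There is a prior on $[-\varepsilon,\varepsilon]$ under which the Bayes regret $\bar R$ of every policy satisfies
$$\bar R\gtrsim\frac{h^2}{h^3+\sigma^2}\log\Big(1+\frac{n(h^3+\sigma^2)}{\bar R+h^{2-2s}}\Big).$$

## 6 Regret Guarantees

Throughout this section, $L\ge L_0(s)$ and $n\ge2$. The upper bounds hold for all $L\ge2$.

**Theorem 9 (Minimax regret).** Let $d\ge3$, $\kappa\ge1$ and $K=\min\{\kappa^{1/3},n^{1/p}\}$. Then
$$\sup_{\Sigma:\ \lambda_d\ge1/\kappa}\mathcal R_n(\Sigma)\ \asymp\ d\log\Big(1+\frac nd\Big)+K\log\Big(1+\frac n{K^p}\Big).$$
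Algorithm 1 attains the upper bound.

In fixed dimension, the regret has order $n^{1/p}$ once $\kappa\ge n^{3/p}$. For $s=2$, the hard links are infinitely differentiable, and $g,g',g''$ are bounded by universal constants. They therefore satisfy the link and reward assumptions of [2] uniformly. One small eigenvalue of $\Sigma$ suffices to force regret of order $n^{1/5}$.

For a fixed covariance the regret is eventually logarithmic, and the spectrum determines its coefficient.

**Theorem 10 (Regret for each covariance).** For every $d\ge2$ and every $\Sigma$, both the limit inferior and the limit superior of $\mathcal R_n(\Sigma)/\log n$ have order
$$d+\min\big\{(\lambda_1/\lambda_d)^{1/3},\ \lambda_2/\lambda_d\big\}.$$

Anisotropy thus has no asymptotic cost when $d=2$, or when $\Sigma$ has a single spike. The obstruction needs one direction for the common index, one for the angle between the arms, and a weaker one to absorb the normalization.

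The last result separates the roles of the normalization and the unknown link.

**Corollary 11 (Unknown norms and known links).**

(i) Let $\Sigma=I_d$ with $d\ge2$, and replace $\|\beta_a\|=1$ by $\|\beta_a\|\le1$. The minimax regret then has order $d\log(1+n/d)+n^{1/p}$.

(ii) If $g$ is known, regret $O(d\log(1+n/d))$ is attainable uniformly over $\Sigma$, and also in the setting of (i).

Part (i) is the usual two-arm generalized linear bandit with an unknown link. For $s\ge3/2$, its exponent $1/(2s+1)$ equals that of Ma and Cai [10] for unrelated links, although the boundary here is linear. For $1\le s<3/2$, the exponent is $1/4$, which is strictly smaller.

## 7 Conclusion

A shared monotone link makes the optimal boundary linear, but the boundary still depends on the relative scale of the arms. Isotropic contexts and unit norms fix that scale in advance. Without them, the unknown link can cost the cube root of the condition number per logarithmic unit of time, and a polynomial in $n$ in the worst case.

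Our policy uses $\Sigma$, $s$ and $L$, and its analysis requires a positive slope on a fixed interval. We have not optimized the dependence on $L$. Unknown context distributions and more than two arms remain open.

## Appendix A. Proofs for the Policy

In Sections A.1–A.3, expectations are conditional on the history before the epoch. The rounds within a block are then i.i.d.

### A.1 Proof of Proposition 4

Let $w(z)=(av^\top z)_+$. Gaussian integration by parts gives
$$\mathbb ET_a=\mathbb E[m_a(Z)\{w(Z)Z-\nabla w(Z)\}]=\mathbb E[w(Z)\nabla m_a(Z)]=\mu_au_a,$$
where $\mu_a=\rho_a\mathbb E[w(Z)g'(b_a^\top Z)]\le L$. The event $\{av^\top Z\ge1/4,\ |u_a^\top Z|\le1\}$ has probability at least $0.40-0.32$, so $\mu_a\ge0.02/L^2$. For a unit vector $x$,
$$\mathbb E(x^\top T_a)^2\le2\,\mathbb E[(v^\top Z)^2(x^\top Z)^2]+2\le8.\qquad\square$$

Consequently $\bar T_a^{(i)}=\mu_au_a+\xi_i$, where $\xi_1,\xi_2$ are independent and centered, with covariance at most $8I_d/N$. The updated direction is within $2\|\xi_1\|/\mu_a$ of $u_a$. The updated value $e'$ of $e$ therefore satisfies
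$$\mathbb Ee'^2\lesssim d/N. \tag{5}$$

### A.2 Local averages and matching

In a greedy block, $\pi_a(x)=\Phi\{a(v^\top\hat u_a)x/\tau_a\}$ with $\tau_a=S(v,\hat u_a)$, read as a limit when $\tau_a=0$. Since $v$ is parallel to $\hat r\hat u_+-\hat u_-$,
$$\tau_a\ge\frac{\min\{1,\hat r\}\,\hat\delta}{\|\hat r\hat u_+-\hat u_-\|}\ge\frac{\hat\delta}{2L^2}.$$
Hence
$$\pi_a(x)\ge\Phi(-1)\ \text{ for }0<|x|\le\frac{\hat\delta}{2L^2},\qquad\pi_a(x)\ge\frac12\ \text{ for }\varsigma_ax>0. \tag{6}$$

**Lemma 12 (Local averages).** Suppose that $\omega$ is bounded and vanishes outside a subset of $[-1,1]$ on which $\pi_a\ge\Phi(-1)$. For a block of $M$ rounds,
$$\mathbb E\Big(\hat F_a[\omega]-\int g(\rho_ax)\omega(x)\,dx\Big)^2\lesssim\frac{\|\omega\|_{L^2}^2}M+e^2\|\omega\|_{L^1}^2.$$

*Proof.* The second moment of one summand is at most $\int\omega^2/(\pi_a\phi_0)\lesssim\|\omega\|_{L^2}^2$. If $Y_t$ were replaced by $g(\rho_aU_{a,t})$, the mean of the summand would be exactly the integral. On $\{A_t=a\}$, this replacement changes the conditional mean reward by at most $L|(u_a-\hat u_a)^\top Z_t|$. Given $U_{a,t}=x\in[-1,1]$, that quantity has expectation at most $2Le$. The bias is thus at most $2Le\|\omega\|_{L^1}/\Phi(-1)$. $\square$

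**Lemma 13 (Matching).** If $0<Lh\le1$ and $\pi_\pm\ge\Phi(-1)$ on $[-Lh,Lh]$, then the estimator (2) satisfies
$$\mathbb E(\tilde r-r)^2\lesssim\frac1{Mh^3}+\frac{e^2}{h^2}.$$

*Proof.* Let $G(y)=\int g(yx)k(x)\,dx$. Since $xk(x)\ge0$, we have $G'\ge L^{-1}\int xk(x)\,dx>0$ on $[0,1]$. Define
$$D_+=\hat F_+[k_h]-G(\rho_+h),\qquad D_-(q)=\hat F_-[k_{qh}]-G(\rho_-qh).$$
Because $\rho_-r=\rho_+$, comparing the criterion (2) at $\tilde r$ and at $r$ gives
$$ch|\tilde r-r|\le|G(\rho_-\tilde rh)-G(\rho_+h)|\le2|D_+|+2\sup_q|D_-(q)|.$$
Moreover, $\sup_q|D_-(q)|\le|D_-(1)|+\int_{1/L}^L|D_-'(q)|\,dq$, and $D_-'(q)$ is the estimation error of $\hat F_-[\partial_qk_{qh}]$. Both $k_{qh}$ and $\partial_qk_{qh}$ are bounded by $C/h$ and supported in $[-Lh,Lh]$. By Lemma 12, each of $D_+$, $D_-(1)$ and $D_-'(q)$ has second moment at most $C\{1/(Mh)+e^2\}$. Cauchy–Schwarz completes the proof. $\square$

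### A.3 Proof of Proposition 5

In rules (b) and (d), $r$ is a product of powers of population quantities lying in $[c,C]$. This map is Lipschitz on a fixed neighborhood of their values, and the clipped estimate is bounded. Hence $|\tilde r-r|$ is at most a constant times the sum of the absolute errors in those quantities.

*Rule (a).* By (6) and Lemma 13,
$$\hat\delta^2\,\mathbb E(\tilde r-r)^2\lesssim\frac1{N\hat\delta}+e^2.$$
Since $\hat\delta\ge1/B$, we have $1/\hat\delta\le\min\{B,\hat\delta^2B^3\}$.

*Rule (b).* For symmetric $H$,
$$Q_a(H)-\mu_a^2u_a^\top Hu_a=\mu_au_a^\top H(\xi_1+\xi_2)+\xi_1^\top H\xi_2.$$
Its second moment is at most $C(\|Hu_a\|^2/N+\|H\|_F^2/N^2)$. For $H\in\{I_d,\Sigma^{-1}\}$, equation (1) gives $\|Hu_a\|^2\le\kappa\,u_a^\top Hu_a\le\kappa L^2$, and $\|H\|_F^2\le d\kappa^2$. The two population values are $\mu_a^2$ and $\mu_a^2/\rho_a^2$. Therefore
$$\mathbb E(\tilde r-r)^2\lesssim\frac\kappa N+\frac{\kappa^2d}{N^2}=\frac{B^3}N.$$
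Here $\hat\delta<1/B$, so $\hat\delta^2B^3\le B$. Only rules (a) and (b) occur when $B<N^{1/p}$, which proves the second claim.

*Rule (c).* Here $B=N^{1/4}$ and $\hat\delta<1/B$. Lemma 13 gives $\hat\delta^2\mathbb E(\tilde r-r)^2\lesssim B^{-3}+e^2=B/N+e^2$.

*Rule (d).* Here $\ell\ge1$ and $\hat\delta<h=1/B=N^{-1/(2s+1)}$. Taylor's theorem and the moment conditions on $P$ give
$$\int g(\rho_ax)\omega_a(x)\,dx=\rho_ag'(0)+O(h^{s-1}),\qquad\rho_ag'(0)\in[L^{-2},L].$$
Also $\|\omega_a\|_{L^2}^2\lesssim h^{-3}$ and $\|\omega_a\|_{L^1}\lesssim h^{-1}$. By (6) and Lemma 12,
$$\hat\delta^2\,\mathbb E(\tilde r-r)^2\lesssim h^2\Big(h^{2s-2}+\frac1{Nh^3}+\frac{e^2}{h^2}\Big)=\frac{2B}N+e^2.\qquad\square$$

### A.4 From estimation error to regret

**Orientation.** During initialization, $W=AYZ$ satisfies $|x^\top W|\le|x^\top Z|$ for all $x$. Thus $\|\mathbb EW\|\le1$, and the projections of $W$ are sub-Gaussian with a universal constant. A Chernoff bound over a $1/2$-net of the sphere, of size at most $5^d$, gives
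$$\|\bar W-\mathbb EW\|\le C\sqrt{(d+\log n)/n_0}$$
with probability at least $1-1/n$. Next,
$$v^{\star\top}\mathbb EW=\tfrac12\mathbb E\big[|m_+(Z)-m_-(Z)|\,|v^{\star\top}Z|\big]\ge c.$$
To see the inequality, project $Z$ onto a plane containing $b_\pm$. With a universal positive probability, the projection has norm at most $1$ and $|v^{\star\top}Z|\ge1/2$. On that event, $|m_+-m_-|\ge1/(2L^2)$.

For $C_0$ large and some $c_0>0$, the event $\mathcal E=\{v^{\star\top}\bar W\ge c_0\|\bar W\|>0\}$ therefore has probability at least $1-1/n$. On $\mathcal E$, every unit $v$ with $v^\top\bar W\ge0$ satisfies $\|v+v^\star\|\ge c_0$. Since $\|v-v^\star\|\|v+v^\star\|=2S(v,v^\star)$,
$$\|v-v^\star\|\le2S(v,v^\star)/c_0. \tag{7}$$

**Boundary error.** Let primes denote values in the next epoch. We claim that
$$S(v',v^\star)\lesssim e'+\delta|\tilde r-r|\lesssim e'+e+\hat\delta|\tilde r-r|. \tag{8}$$
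The second inequality follows from $|\delta-\hat\delta|\le e$. The first is trivial if $e'>1/(2L^2)$. Otherwise $r$ belongs to the set in the last step of Algorithm 1, so $|\hat r'-r|\le2|\tilde r-r|$. Then
$$\|(\hat r'\hat u_+'-\hat u_-')\wedge(ru_+-u_-)\|\le L(L+1)e'+\delta|\hat r'-r|.$$
The two factors have norms at least $1/(2L)$ and $1/L$, which proves (8).

**Regret in an epoch.** One greedy round with direction $v$ has expected regret at most
$$2L\,\mathbb E\big[|v^{\star\top}Z|\,\mathbf 1\{\operatorname{sgn}(v^\top Z)\ne\operatorname{sgn}(v^{\star\top}Z)\}\big]=\frac L{\sqrt{2\pi}}\|v-v^\star\|^2.$$
In every epoch, $\mathbb Ee^2\lesssim d/N$. This follows from (5), or from $e\le4$ when $j=1$. Let $B_j$ be the value of $B$ in epoch $j$. Combining (5), (7), (8) and Proposition 5 gives
$$\mathbb E\big[\mathbf 1_{\mathcal E}\cdot(\text{regret of the greedy blocks in epoch }j+1)\big]\lesssim d+B_j. \tag{9}$$
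The extra rounds of epoch $j$ cost at most $2B_j$. Neither those rounds nor epoch $j+1$ can begin unless $N_j\le n$. Initialization, the first two greedy blocks and $\mathcal E^c$ together cost $O(d+\log n)$.

If $n\ge d$, then $d+\log n\lesssim d\log(1+n/d)$. If $n<d$, then $R_n\le n\lesssim d\log(1+n/d)$. In both cases,
$$\mathbb ER_n\lesssim d\log(1+n/d)+\sum_{j:N_j\le n}B_j. \tag{10}$$

## Appendix B. Proofs for the Lower Bounds

### B.1 Proof of Lemma 6

We have $|\psi_\theta'-1|\le3|\theta|\le0.3$ and $\psi_\theta(0)=0$. Thus $g_\theta$ takes values in $(1/4,3/4)$, and
$$g_\theta'(x)\asymp(1+x^2)^{-1} \tag{11}$$
with universal constants. This gives the slope bounds, and settles the case $s=1$.

For $s>1$, write $\psi_\theta(x)-x=\theta h\zeta(x/h)$ with $\zeta(x)=x\chi(x)$. Every derivative of $\zeta$ of positive order is bounded. For $1\le i\le\ell$, the $i$th derivative of $\psi_\theta(x)-x$ is therefore bounded by $Ch^{s-i}\le C$. Its $(s-\ell)$-Hölder seminorm is at most $Ch^{\ell-i}\le C$.

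Each $g_0^{(i)}\circ\psi_\theta$ is bounded and Lipschitz. By the chain rule, $g_\theta^{(\ell)}$ is a finite sum of products of bounded $(s-\ell)$-Hölder functions, with all bounds depending only on $s$.

Finally, the first coordinates of $b_+$, $b_-$ and $b_+-b_-$ all lie in $[1/5,5/9]$. This gives Assumption 3 for $L\ge5$. $\square$

### B.2 Proof of Lemma 7

Fix $z$, and put $I_a=b_a^\top z$ and $\eta_a=\psi_\theta(I_a)$, so that $m_a(z)=g_0(\eta_a)$. Since $\partial_\theta I_+=-I_+/(1+\theta)+O(\sigma|z_d|)$,
$$\partial_\theta\eta_+=I_+\Big\{\chi(I_+/h)-\frac{\psi_\theta'(I_+)}{1+\theta}\Big\}+O(\sigma|z_d|),\qquad\partial_\theta\eta_-=I_-\chi(I_-/h).$$
The term in braces is bounded, and vanishes when $I_+\ge h$. Also, $\partial_\theta\eta_-=0$ when $I_-\le0$. Hence
$$\{\partial_\theta m_a(z)\}^2\lesssim\sigma^2z_d^2+\frac{I_a^2}{(1+I_a^2)^2}\mathbf 1\{aI_a<h\}. \tag{12}$$

Let $V=h(1+|z_2|+|z_d|)$. Since $\sigma\le h$, each of $I_+$, $I_-$ and $I_+-I_-$ is within $V$ of $\gamma z_1$ for some $\gamma\in[1/5,5/9]$. If $|z_1|\le10V$, the last term of (12) is at most $CV^2$.

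If $|z_1|>10V$, all three quantities have the sign of $z_1$, and their absolute values lie in $[|z_1|/10,|z_1|]$. In particular, these absolute values exceed $h$. The optimal arm is $\operatorname{sgn}(z_1)$, and its indicator in (12) vanishes. For the other arm, (11) gives
$$\frac{I_a^2}{(1+I_a^2)^2}\lesssim\frac{|z_1|}{1+z_1^2}\lesssim|m_+(z)-m_-(z)|.$$

Thus, for both arms and all $z$,
$$\{\partial_\theta m_a(z)\}^2\lesssim\sigma^2z_d^2+V^2\mathbf 1\{|z_1|\le10V\}+\big\{\max_{a'}m_{a'}(z)-m_a(z)\big\}.$$
For a standard Gaussian context, $V$ is independent of the first coordinate. The middle term therefore has expectation at most $20\phi_0(0)\mathbb EV^3\lesssim h^3$. Substitute $(z,a)=(Z_i,A_i)$, take expectations and sum. $\square$

### B.3 From regret to estimation

Write $z=(z_1,z')$. On $[-\varepsilon,\varepsilon]^q$, use the prior with density $\prod_j\varepsilon^{-1}\cos^2\{\pi\theta_j/(2\varepsilon)\}$. For a regular model, the van Trees inequality [6] states that every estimator satisfies
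$$\mathbb E(\hat\theta_j-\theta_j)^2\ge(\bar{\mathcal I}_j+\pi^2/\varepsilon^2)^{-1},$$
where $\bar{\mathcal I}_j$ is the prior average of the Fisher information for $\theta_j$. The models below are regular: the rewards are Bernoulli, and their means lie in $[1/4,3/4]$ and are smooth in $\theta$, with partial derivatives at most $C\|z\|$.

**Lemma 14 (Regret controls estimation).** Consider such a family, with links satisfying (11) and $\|b_\pm\|\le1$. Suppose that
$$(b_+-b_-)^\top z=\alpha_\theta(z_1-y_\theta^\top z'),$$
where $\alpha_\theta\ge1/5$, $\|y_\theta\|\le7$ and $\|y_\theta-y_\vartheta\|\ge h\|\theta-\vartheta\|$. Then the Bayes regret of every policy satisfies
$$\bar R\gtrsim h^2\sum_{t=1}^n\sum_{j=1}^q\Big[\sum_{i<t}\mathbb E\{\partial_{\theta_j}m_{A_i}(Z_i)\}^2+\varepsilon^{-2}\Big]^{-1},$$
where the expectation includes the prior.

*Proof.* Given the history before round $t$, the policy defines a randomized decision rule. Let $\Lambda(\theta)$ be the one-round expected regret of this rule under instance $\theta$.

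Fix $\theta$ and $\vartheta$. Their optimal arms differ when $z_1$ lies between $y_\theta^\top z'$ and $y_\vartheta^\top z'$. For such $z$, either action incurs at least the smaller of the two reward gaps under one of the instances.

Consider six linear forms in $z'$: the two just mentioned, and the $z'$-parts of the four indices. Their variances are bounded. Hence there is a universal $C_1$ such that the event $\mathcal G$ on which all six have absolute value at most $C_1$ satisfies $\mathbb P(\mathcal G^c)\le1/12$.

On $\mathcal G$, and for $z_1$ in the disagreement interval, $|z_1|\le C_1$ and all four indices lie in $[-2C_1,2C_1]$. By (11), the two gaps are at least $c|z_1-y_\theta^\top z'|$ and $c|z_1-y_\vartheta^\top z'|$. Put $D=(y_\theta-y_\vartheta)^\top Z'$ and integrate over $z_1$:
$$\Lambda(\theta)+\Lambda(\vartheta)\ge c\,\mathbb E[D^2\mathbf 1_{\mathcal G}]\ge\frac c2\mathbb ED^2\ge\frac c2h^2\|\theta-\vartheta\|^2.$$
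The middle inequality uses Cauchy–Schwarz and $\mathbb ED^4=3(\mathbb ED^2)^2$.

Let $\hat\theta$ be the lexicographically first minimizer of the continuous function $\Lambda$. It depends only on the history, and
$$2\Lambda(\theta)\ge\Lambda(\theta)+\Lambda(\hat\theta)\gtrsim h^2\|\hat\theta-\theta\|^2.$$

Neither the context law nor the policy depends on $\theta$. The score of the history is therefore a sum of martingale differences, and its Fisher information for $\theta_j$ is
$$\sum_{i<t}\mathbb E_\theta\frac{\{\partial_{\theta_j}m_{A_i}(Z_i)\}^2}{m_{A_i}(Z_i)\{1-m_{A_i}(Z_i)\}}.$$
The denominators are at least $3/16$. Apply the van Trees inequality, and sum over $j$ and $t$. $\square$

### B.4 Proof of Proposition 8

For the family (3),
$$\alpha_\theta=\frac{1-\theta}{4(1+\theta)}\ge\frac15,\qquad y_\theta=\frac{(h/4)\mathbf e_2+\sigma\{w_--w_+(\theta)\}\mathbf e_d}{\alpha_\theta}.$$
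Thus $\|y_\theta\|\le7$. The $\mathbf e_2$-coordinate of $y_\theta$ is $h(1+\theta)/(1-\theta)$, whose derivative is at least $h$. Lemmas 7 and 14, together with $R_{t-1}\le R_n$, give
$$\bar R\gtrsim\sum_{t=1}^n\frac{h^2}{(t-1)(h^3+\sigma^2)+\bar R+h^{2-2s}}.$$
Bounding the sum below by an integral proves the claim. $\square$

### B.5 The parametric term

**Lemma 15 (Dimension).** For every $d\ge2$, every $\Sigma$ and $L\ge L_0$,
$$\mathcal R_n(\Sigma)\gtrsim d\log\{1+n/(d\kappa^2)\}.$$

*Proof.* Use the link $g_0$, and let $\theta=(\theta_2,\dots,\theta_d)\in[-\varepsilon,\varepsilon]^{d-1}$ with $\varepsilon=\lambda_d/\sqrt d$. Set
$$b_\pm=\pm(1,\theta)/\nu,\qquad\nu^2=1+\sum_j\theta_j^2/\lambda_j\in[1,2].$$
Then $\|\beta_\pm\|=1$, and Assumption 3 holds. We have $\alpha_\theta=2/\nu$, $y_\theta=-\theta$, and $\|\partial_{\theta_j}b_\pm\|\le1+|\theta_j|/\lambda_j\le2$. Lemma 14 with $h=1$ gives $\bar R\gtrsim(d-1)\sum_{t\le n}(t-1+d\kappa^2)^{-1}$. $\square$

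## Appendix C. Proofs of the Regret Guarantees

### C.1 Proof of Theorem 9

**Upper bound.** Since $B_j$ increases with the condition number, it suffices to bound the sum in (10) at $\kappa$. If $\kappa^{1/3}\ge n^{1/p}$, the sum is at most $\sum_{N_j\le n}N_j^{1/p}\lesssim K$, and $\log(1+n/K^p)=\log2$.

Otherwise $K=\kappa^{1/3}$, and
$$B_j\le\min\{N_j^{1/p},K\}+\min\{N_j^{1/4},(\kappa^2d/N_j)^{1/3}\}.$$
The first terms sum to $O(K\log(1+n/K^p))$. The second terms decay geometrically on both sides of their crossing point. They sum to at most a constant times
$$(\kappa^2d)^{1/7}=K^{6/7}d^{1/7}\le K+d.$$
The sum is empty unless $n\ge2d$, so the extra $d$ is absorbed by the first term of (10).

**Lower bound.** Lemma 15 with $\Sigma=I_d$ gives the term $d\log(1+n/d)$. For the other term, take $\Sigma=\operatorname{diag}(1,\dots,1,1/\kappa)$ and $h=1/K$. Then $\sigma\le h\le1$ and $\sigma^2\le h^3$.

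Put $x=\bar R/K$ and $y=n/K^p$. Proposition 8 gives
$$x\ge c\log\Big(1+\frac n{xK^4+K^{2s+1}}\Big)\ge c\log\frac{1+y}{1+x}\ge c\log(1+y)-cx.$$
Hence $\bar R\gtrsim K\log(1+n/K^p)$. The larger of the two lower bounds is at least half their sum. $\square$

### C.2 Proof of Theorem 10

**Upper bound.** Fix $\Sigma$. As $j\to\infty$, we have $B_j\to\kappa^{1/3}$. Thus $B_j<N_j^{1/p}$ for all but finitely many $j$, and the exceptional set does not depend on $n$. The other epochs contain no extra rounds.

Next, $\|b_+\wedge b_-\|\le\sqrt{\lambda_1\lambda_2}\,\|\beta_+\wedge\beta_-\|$, so $\delta\le L^2\sqrt{\lambda_2}$. It follows that $\mathbb E\hat\delta^2\lesssim\lambda_2+d/N_j$ in epoch $j$. By the second claim of Proposition 5, the right side of (9) improves to
$$d+\min\{B_j,(\lambda_2+d/N_j)B_j^3\}\ \longrightarrow\ d+\min\{\kappa^{1/3},\lambda_2\kappa\}.$$
There are $O(\log n)$ epochs, and initialization costs $O(d+\log n)$. This bounds the limit superior.

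**Lower bound.** Lemma 15 gives $\liminf_n\mathcal R_n(\Sigma)/\log n\gtrsim d$. This suffices for $d=2$, where $\lambda_2/\lambda_d=1$.

For $d\ge3$, take $h=\min\{\kappa^{-1/3},\sqrt{\lambda_2}\}$. Then $h\ge\sigma$ and $h^3\le\sigma^2$, so
$$\frac{h^2}{h^3+\sigma^2}\ge\frac12\min\{\kappa^{1/3},\lambda_2\kappa\}.$$
For any policy, either $\bar R\ge(\log n)^2$, or the logarithm in Proposition 8 is at least $(1-o(1))\log n$, uniformly over policies. Both cases give the claim. $\square$

### C.3 Proof of Corollary 11

(i) Only rule (b) uses equation (1). Run Algorithm 1 with $B=N^{1/p}$, so that this rule is never selected. Then (10) gives the upper bound.

For the lower bound, set $\sigma=0$ in (3) and take $\beta_a=b_a$. These vectors involve only two coordinates and have norm at most one. The proofs of Lemmas 6 and 7 and of Proposition 8 apply unchanged. With $h=n^{-1/p}$, the calculation in Section C.1 gives $\bar R\gtrsim n^{1/p}$. Lemma 15 supplies the remaining term.

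(ii) Take $\omega_a(x)=\mathbf 1\{0<\varsigma_ax\le1\}$. By (6) and Lemma 12, $\hat F_a[\omega_a]$ estimates $\int_0^1g(\varsigma_a\rho_ax)\,dx$ with mean squared error $O(1/N+e^2)$.

When $g$ is known, this integral is a known monotone function of $\rho_a\in[1/L,1]$, with derivative at least $1/(2L)$ in absolute value. Clip the estimate to the range of this function, invert, and take the ratio across arms. This gives $\mathbb E(\tilde r-r)^2\lesssim1/N+e^2$. Using this estimator in place of rules (a)–(d), the argument of Section A.4 yields (10) with $B_j=1$. $\square$
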